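# A Dichotomy for Constrained Pure Nash Equilibria in Coordination Games on Topological-Minor-Closed Graph Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider coordination games on directed graphs and ask whether prescribed strategies of some players occur in some, or in every, pure Nash equilibrium. Simon and Wojtczak proved these problems hard on DAGs and solved them on a few special graph classes. We classify them, for three or more colours, on every class of underlying graphs that is closed under topological minors or defined by finitely many forbidden subgraphs. For unweighted games with arbitrarily many colours, they are solvable in polynomial time if the treewidth and the number of non-bridge edges at a node are both bounded. Otherwise they are NP-hard and coNP-hard, even for DAGs and a query about one player. We give the corresponding criteria for weighted games and for a fixed number of colours. We also prove a conjecture of Simon and Wojtczak in a stronger form: on unweighted colour complete graphs the problems are tractable with three colours and hard with four.

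## 1 Introduction

The cost of reasoning about the equilibria of a multiplayer game depends heavily on who interacts with whom. A basic goal is therefore to determine which interaction graphs allow efficient algorithms. We pursue this goal for *coordination games on directed graphs*, a subclass of polymatrix games. Every node of a graph selects a colour from its own set. It collects the weights of the edges arriving from nodes of the same colour, together with a personal bonus for that colour. The colours may stand for competing services, each more useful to a customer when more of her contacts subscribe to it.

Such a game may have no pure Nash equilibrium (NE), or exponentially many. Simon and Wojtczak (2017) asked whether given choices of some players agree with at least one NE (the ∃NE problem) or with all of them (the ∀NE problem). They showed that these problems are NP-complete and coNP-complete on unweighted DAGs with three colours, even with out-degree two. They gave polynomial algorithms for simple cycles, for unweighted DAGs of out-degree at most one, and for certain queries with two colours. They also treated colour complete graphs. Among the questions they left open are which further graph classes are tractable and whether the weighted cases have pseudo-polynomial algorithms.

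Our main result, Theorem 1, extends their list of sparse graph classes to a dichotomy. It applies to every class closed under topological minors, hence to every minor-closed class, and to every class defined by finitely many forbidden subgraphs. It covers unit, unary and binary weights, with the number of colours either fixed and at least three or part of the input.

For unweighted games with arbitrarily many colours, two parameters decide the complexity: the treewidth, and the largest number of edges at a node that lie on cycles. The tractable side includes all forests and unicyclic graphs, with unrestricted degrees and edge directions. The hard side includes planar DAGs of total degree three, and DAGs whose underlying graph consists of triangles sharing one node.

We then turn to colour complete graphs, which the dichotomy does not cover. Simon and Wojtczak conjectured that the unweighted case is hard once bonuses or unboundedly many colours are allowed. We show that it is hard with four colours and no bonuses, and tractable with three colours and arbitrary bonuses. It follows that, unless P = NP, their polynomial bound for a fixed number of colours needs an additional hypothesis, which we identify in Section 7.

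**Related work.** Apt, Simon and Wojtczak (2019) study the existence and computation of equilibria in these games, and show that existence is NP-complete. For graphical games given by payoff tables, pure equilibria are tractable under bounded treewidth (Gottlob, Greco and Scarcello 2005; Daskalakis and Papadimitriou 2006), also with constraints (Greco and Scarcello 2009). Lampis and Lu (2026) sharpen the running times. Jiang and Safari (2010) characterise the tractable classes of bounded in-degree. These results do not yield our theorem. A payoff table is exponential in the in-degree, and hardness for arbitrary tables does not imply hardness for coordination payoffs. Constrained equilibria of polymatrix games have also been studied for approximate mixed equilibria (Deligkas, Fearnley and Savani 2017) and for welfare objectives with two actions (Deligkas et al. 2023).

Several of our tools have precedents. The assignment step of Algorithm 1 adapts the matching step of Simon and Wojtczak. Gaspers et al. (2013) prove a result analogous to Theorem 3(b) for a model of social polls. The obstructions in Lemma 4 appear, as immersions, in the work of Ganian and Korchemna (2022) on slim tree-cut width. Treating forbidden subgraphs by subdividing edges follows Johnson et al. (2022). The sources of our reductions are credited where they are used.

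## 2 Background

A **coordination game** consists of a directed graph $G=(V,E)$ on $n$ nodes without self loops, nonnegative rational edge weights $w$, a set $M$ of $m$ colours, nonempty sets $C(i)\subseteq M$, and integer bonuses $\beta(i,c)$ written in binary. A **joint strategy** $s$ gives each node $i$ a colour $s(i)\in C(i)$. The payoff of $i$ is
$$p_i(s)=\beta(i,s(i))+\sum_{j\to i\in E,\ s(j)=s(i)} w_{j\to i}.$$
A colour is a **best response** of $i$ if it maximises this payoff given the other nodes' colours. A joint strategy is a **Nash equilibrium** if every node plays a best response. A game is **unweighted** if all weights are 1. It has **unary weights** if they are integers written in unary. In our constructions, unspecified weights are 1 and unspecified bonuses are 0.

A **query** $q$ prescribes a colour $q(i)\in C(i)$ to each node of a set $Q\subseteq V$. It is a **singleton** query, written $i\mapsto c$, if $|Q|=1$. Given a game and a query, we consider two problems.

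*(∃NE problem)* Does some Nash equilibrium agree with $q$ on $Q$?

*(∀NE problem)* Do all Nash equilibria agree with $q$ on $Q$?

They belong to NP and coNP, respectively. We call a node **content** if it plays a best response and, in case it lies in $Q$, has its prescribed colour.

The **underlying graph** $U$ of the game is the simple undirected graph in which $i$ and $j$ are adjacent if $i\to j$ or $j\to i$. Degree, planarity and treewidth refer to $U$. An edge on no cycle of $U$ is a **bridge**. The **cycle degree** of a node is the number of its incident edges that are not bridges. The degree and the cycle degree of a graph are the maxima over its nodes.

**Example 1.** The underlying graph of a DAG with out-degree at most one is a forest, so its cycle degree is 0. A cycle with arbitrary trees attached has cycle degree 2. The **windmill** $W_t$ consists of $t$ triangles sharing one node, its hub. The graph $\Theta_t$ consists of two adjacent hubs and $t$ further nodes adjacent to both. These two families have treewidth 2 and unbounded cycle degree. □

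A graph $H$ is a **topological minor** of $U$ if some subdivision of $H$ is a subgraph of $U$. We call a class of undirected graphs **admissible** if it is closed under topological minors, or consists of all graphs with no subgraph from some finite list. When we restrict a problem to a class, membership of $U$ in the class is promised.

| Weights | $m\ge 3$ fixed | $m$ part of the input |
|---|---|---|
| unweighted | treewidth | treewidth and cycle degree |
| unary | treewidth | treewidth and degree |
| binary | treewidth and degree | treewidth and degree |

*Table 1: The parameters that determine the complexity of ∃NE and ∀NE on admissible classes.*

**Theorem 1.** *Fix an admissible class $\mathcal C$ and a cell of Table 1. Consider the games of that cell whose underlying graph lies in $\mathcal C$.*

*(a) If all parameters in the cell are bounded on $\mathcal C$, then ∃NE and ∀NE are solvable in polynomial time, for arbitrary bonuses and queries.*

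*(b) Otherwise ∃NE is NP-hard and ∀NE is coNP-hard, even for DAGs and singleton queries. No bonus is needed for ∃NE, and at most one nonzero bonus, of value 1, is needed for ∀NE.*

The proof occupies Sections 3–6. The next lemma lets us concentrate on ∃NE.

**Lemma 1.** *(a) A ∀NE query reduces to at most $nm$ singleton ∃NE queries in the same game.*

*(b) Let $h\mapsto c$ be a query and let $c'\ne c$ be a colour. Add a node $z$ with $C(z)=\{c,c'\}$, the edge $h\to z$, and the bonus $\beta(z,c')=1$. Then the ∀NE query $z\mapsto c'$ is false iff the ∃NE query $h\mapsto c$ is true. The bonus can be replaced by a new predecessor of $z$ with colour set $\{c'\}$.*

*Proof.* (a) The query fails iff some NE gives some $i\in Q$ a colour other than $q(i)$.

(b) The node $z$ influences nobody. The colour $c'$ is always a best response for $z$, and $c$ is one iff $s(h)=c$. □

## 3 Graphs of Bounded Treewidth

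We use the following standard fact, whose proof is recalled in the appendix.

**Lemma 2.** *Fix $k$ and $\Delta$, and let $H$ have treewidth at most $k$ and degree at most $\Delta$. Suppose each node has a domain of at most $D$ values and a polynomial-time checkable constraint on the values in its closed neighbourhood. Then satisfiability of all the constraints can be decided in time $D^{(k+1)(\Delta+1)}$ times a polynomial.*

Our first algorithm applies this lemma between the bridges, and handles the possibly many bridges at a node by a flow computation.

Consider an unweighted game. Components of $U$ can be treated separately, so assume $U$ is connected. Deleting the bridges splits $U$ into **pieces**, which the bridges join into a tree. Root this tree. Each non-root piece has a unique bridge towards the root. Its end $u$ in the piece is the **top** of the piece. Its other end is the **parent** of $u$, and $u$ is a **child** of that node. In the root piece choose any top, and give it a dummy parent with one colour and no edges.

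For a top $u$, let $T_u$ be the union of its piece and all pieces below it. For a colour $c$ of the parent of $u$, define $R(u,c)$ as the set of all $d\in C(u)$ such that, when the parent plays $c$, some colouring of $T_u$ with $s(u)=d$ makes every node of $T_u$ content. This is well defined because only the parent can be adjacent to $T_u$ from outside.

Suppose a node $v$ and all its neighbours other than its children have been coloured. We call $v$ **extendable** if each child $u$ can be given a colour from $R(u,s(v))$ so that $v$ is content.

**Lemma 3.** *Given the sets $R(u,\cdot)$ for the children $u$ of $v$, extendability of $v$ can be tested in polynomial time.*

*Proof.* Let $c=s(v)$. Reject if $c$ violates the query or some $R(u,c)$ is empty. The colours of children that are not predecessors of $v$ are now irrelevant.

If a child $u$ is a predecessor and $c\in R(u,c)$, give it the colour $c$. This loses nothing: compared with any other choice, it raises the payoff of $v$ for $c$ and does not raise it for another colour. Let $Y$ be the set of remaining children that are predecessors of $v$. None of them can take $c$.

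For $d\in C(v)$, let $\pi(d)$ be $\beta(v,d)$ plus the number of predecessors outside $Y$ with colour $d$. Then $c$ is a best response iff, for every $d\in C(v)\setminus\{c\}$, at most $\pi(c)-\pi(d)$ members of $Y$ take $d$. Reject if one of these bounds is negative.

It remains to assign to each $u\in Y$ a colour in $R(u,c)$ within these capacities, where colours outside $C(v)$ are unrestricted. After capping all capacities at $|Y|$, this is an integral maximum flow problem. □

> **Algorithm 1:** ∃NE for unweighted games of bounded treewidth and cycle degree.
>
> **Input:** A game with connected underlying graph, and a query.
>
> **Output:** YES if some NE agrees with the query, and NO otherwise.
>
> 1. Compute the rooted tree of pieces.
> 2. Process the pieces from the leaves upwards. For a piece $K$ whose top $u$ has parent $p$, and for all $c\in C(p)$ and $d\in C(u)$, put $d$ into $R(u,c)$ iff $K$ has a colouring with $s(u)=d$ that, together with $s(p)=c$, makes every node of $K$ extendable.
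> 3. Return YES iff the set computed for the root piece is nonempty.

**Theorem 2.** *For fixed $k$ and $\Delta$, the ∃NE and ∀NE problems for unweighted games of treewidth at most $k$ and cycle degree at most $\Delta$ are solvable in time $m^{(k+1)(\Delta+1)}$ times a polynomial in the input size.*

*Proof.* We show by induction that line 2 computes $R(u,c)$.

A colouring of $T_u$ witnessing $d\in R(u,c)$ gives each child $u'$ of each $v\in K$ a colour in $R(u',s(v))$. Its restriction to $K$ therefore makes every node extendable.

Conversely, take a colouring of $K$ as in line 2. For each $v\in K$, choose colours of its children that make $v$ content. These choices do not conflict, since a child has one parent and no other neighbour in $K$. Extend the colour of each child $u'$ to $T_{u'}$ by the definition of $R(u',s(v))$. The sets $T_{u'}$ are pairwise disjoint and nonadjacent, so every node of $T_u$ is now content.

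Each piece has treewidth at most $k$ and degree at most $\Delta$. Once $s(p)$ is fixed, extendability is a constraint on a closed neighbourhood in $K$. Lemmas 2 and 3 thus implement each of the at most $nm^2$ tests. For ∀NE apply Lemma 1(a). □

The other tractable cases follow by standard methods.

**Theorem 3.** *On graphs of bounded treewidth, ∃NE and ∀NE are solvable in polynomial time if (a) the degree is bounded, or (b) $m$ is fixed and the weights are unary.*

The proof is in the appendix.

## 4 Planar Graphs of Degree Three

The reductions of Simon and Wojtczak use nodes of unbounded in-degree that evaluate Boolean functions exactly. To reach total degree three, we use gates that may report false when the correct value is true, but never the reverse.

**Theorem 4.** *On unweighted planar DAGs of degree at most three without bonuses:*

*(a) with three colours and singleton queries, ∃NE is NP-complete and ∀NE is coNP-complete;*

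*(b) with two colours and arbitrary queries, ∃NE is NP-complete.*

*Proof.* Pilz (2019, Theorem 2) shows that 3-SAT remains NP-complete when the formula $\phi$ comes with a cycle that visits first all clauses and then all variables, and whose union with the variable–clause incidence graph is planar. We keep only the path through the clauses $\kappa_1,\dots,\kappa_r$, add a pendant edge at each of its ends, and fix a plane embedding.

*The circuit.* Replace each variable by an input followed by a binary tree of COPY gates, with one outgoing wire for each occurrence. Put a NOT gate on each wire of a negative occurrence. The edges of the extended clause path become wires $y_0,\dots,y_r$, where $y_0$ comes from a new input and $y_r$ enters a final COPY gate $z$.

Inside a small disc around $\kappa_j$ we compute $y_j=y_{j-1}\wedge\kappa_j$. The path separates the literal wires of $\kappa_j$ into a left and a right group. Combine each group by OR gates, obtaining values $L$ and $L'$. Split $y_{j-1}$ by a COPY gate and form
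$$y_j=(L\wedge y_{j-1})\vee(y_{j-1}\wedge L').$$
Each conjunction is drawn on its own side of the path, so no wires cross. If one group is empty, a single conjunction suffices. The circuit is planar and acyclic. COPY gates have at most two outgoing wires, and all other gates and inputs have one.

*The game.* The colours are $\top,\bot,\star$. Every gate has an output node with colour set $\{\top,\bot\}$, and every input is a source with this set.

- A COPY or OR gate is just its output node, with an edge from each argument. Its best responses are exactly the colours of its arguments.
- An AND gate is a path $g\to g'$, where $C(g)=\{\star,\bot\}$, both arguments point to $g$, and $g'$ is the output. For $g$, the colour $\star$ is a best response iff both arguments are $\top$. For $g'$, the colour $\top$ is a best response iff $s(g)=\star$. For both nodes, $\bot$ is always a best response.
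- A NOT gate is a path $g\to g'\to g''$, where the argument points to $g$, $C(g)=\{\star,\top\}$, $C(g')=\{\star,\bot\}$, and $g''$ is the output. The node $g'$ has one more predecessor, a new source with colour set $\{\bot\}$. For $g$, the colour $\star$ is a best response iff the argument is $\bot$. For $g'$, it is one iff $s(g)=\star$. For $g''$, the colour $\top$ is one iff $s(g')=\star$. The other colour of each of these three nodes is always a best response.

The result is an unweighted planar DAG of degree at most three.

Suppose $\phi$ is satisfiable. Colour the inputs by a satisfying assignment, with $y_0$ true, and give every output node its correct truth value. By the description above, the inner nodes can be coloured so that every node plays a best response. This gives an NE with $s(z)=\top$.

Conversely, take any NE and read an assignment from its inputs. The variable trees copy their inputs exactly, so a NOT gate with output $\top$ is true under this assignment. By induction along the remaining gates, which are monotone, every gate with output $\top$ is true. Hence $s(z)=\top$ implies that $\phi$ is satisfied.

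Thus $\phi$ is satisfiable iff the ∃NE query $z\mapsto\top$ is true, which holds iff the ∀NE query $z\mapsto\bot$ is false. This proves (a).

For (b), discard the clause path. Combine the literals of each clause by OR gates followed by a COPY gate, and prescribe $\top$ to that last gate. Replace each NOT gate with argument $x$ by a new source $y$, which serves as its output, and a sink with predecessors $x$ and $y$. Prescribe $\bot$ to the sink. All colour sets are $\{\top,\bot\}$.

The sink can be content iff $x$ and $y$ are not both $\top$. So $y=\neg x$ is always allowed, and $y=\top$ forces $x=\bot$. The argument for (a) now shows that the query is true iff $\phi$ is satisfiable. Planarity and the degree bound are preserved. □

## 5 Graphs with One or Two Hubs

We next show that the degree conditions of Section 3 are needed even at treewidth one or two. The construction for (a) below is the familiar reduction for graph balancing (Asahiro et al. 2011; Ebenlendr, Krčál and Sgall 2014). The one for (c) resembles list colouring of two overlapping cliques (Jansen 1997). The use of Partition in (d) was noted by Simon and Wojtczak.

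**Theorem 5.** *For singleton queries on DAGs without bonuses, ∃NE is NP-complete in each of the following cases, where $m$ is part of the input in (a)–(c):*

*(a) $U$ is a star and all weights are 1 or 2;*

*(b) $U$ is a subgraph of some $W_t$ and the game is unweighted;*

*(c) $U$ is a subgraph of some $\Theta_t$ and the game is unweighted;*

*(d) $U$ is a star, $m=3$, and the weights are binary.*

*In each case ∀NE is coNP-complete for singleton queries on DAGs with one bonus of value 1.*

*Proof.* Satisfiability is NP-hard for CNF formulae $\phi=\phi_1\wedge\phi_2$ in which each literal occurs at most once in $\phi_1$ and at most once in $\phi_2$. To see this, follow Tovey (1984). Obtain $\phi_1$ from a 3-CNF formula by replacing the occurrences of each variable $x$ with distinct variables $x_1,\dots,x_r$. Whenever $r\ge2$, put the cyclic implications $\neg x_i\vee x_{i+1}$, with indices modulo $r$, into $\phi_2$.

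In (a)–(c) the colours are $\star$ and the literals, and hubs may use every colour. Each variable $x$ has a source with colour set $\{x,\neg x\}$, whose choice names the literal that is *false*. Each clause has a source whose colours are its literals. Call a colouring of these sources **good** if no clause source has the colour of a variable source. A good colouring exists iff $\phi$ is satisfiable. Every colour of a source is a best response.

(a) Use one hub $h$. Join the variable sources to $h$ with weight 2 and the clause sources with weight 1. Join one further source, with colour set $\{\star\}$, to $h$ with weight 2. Then $\star$ is a best response for $h$ iff each literal receives weight at most 2. Since a literal occurs in at most two clauses, this holds iff the colouring is good. The query is $h\mapsto\star$.

(b) In the game from (a), replace each edge $i\to h$ of weight 2 by unit edges $i\to h$, $i\to i'$ and $i'\to h$, where $i'$ is new and $C(i')=C(i)$. The unique best response of $i'$ is $s(i)$, so the answer is unchanged. The underlying graph consists of triangles and pendant edges at $h$.

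(c) Use hubs $h_1,h_2$ and the edge $h_1\to h_2$. Variable sources point to both hubs, and the clause sources of $\phi_j$ point to $h_j$. One further source, with colour set $\{\star\}$, points to $h_1$. The query is $h_2\mapsto\star$.

Some literal gives $h_2$ a payoff of at least 1. So in an NE with $s(h_2)=\star$ we must have $s(h_1)=\star$. Both hubs then have payoff 1, so no two predecessors of the same hub share a literal, and the colouring is good. Conversely, in a good colouring no two predecessors of $h_j$ share a literal, because the clauses of $\phi_j$ have disjoint colour sets. Giving both hubs $\star$ then yields an NE.

(d) Take a Partition instance of positive integers $b_1,\dots,b_r$ with sum $2B$. The hub $h$ has colour set $\{\top,\bot,\star\}$. For each $i$, a source with colour set $\{\top,\bot\}$ points to $h$ with weight $b_i$. A source with colour set $\{\star\}$ points to $h$ with weight $B$. Then $\star$ is a best response for $h$ iff $\top$ and $\bot$ both receive weight exactly $B$. The query is $h\mapsto\star$.

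For ∀NE apply Lemma 1(b). It attaches a leaf to a hub, which keeps the graph in its family. □

This answers the question about pseudo-polynomial algorithms for out-degree one.

**Corollary 1.** *On DAGs with out-degree at most one and integer weights, ∃NE and ∀NE have pseudo-polynomial algorithms for each fixed $m$. If $m$ is part of the input, they are NP-complete and coNP-complete, respectively, even with weights in $\{1,2\}$ and no bonuses.*

*Proof.* Use Theorem 3(b), the construction of Theorem 5(a), and the version of Lemma 1(b) without a bonus. □

## 6 Admissible Graph Classes

It remains to show that every admissible class outside the tractable cases contains one of our hard families, possibly subdivided.

**Lemma 4.** *Let $t\ge2$. A graph $U$ of cycle degree at least $t(t+1)$ contains a subdivision of $K_{2,t}$ or of $W_t$.*

*Proof.* Let $v$ have cycle degree at least $t(t+1)$, and let $S$ be the set of its neighbours along edges that are not bridges. A component of $U-v$ that meets $S$ contains at least two nodes of $S$. In each such component take a minimal tree containing all its nodes from $S$. All leaves of these trees lie in $S$.

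Suppose a node $x$ has degree at least $t$ in one of the trees. Follow $t$ different branches from $x$ to leaves, and continue each to $v$. This gives a subdivision of $K_{2,t}$.

Otherwise root each tree, and repeat the following while it contains at least two nodes of $S$. Choose a lowest node whose subtree contains at least two nodes of $S$, record a path in this subtree between two of them, and delete the subtree. The chosen node has at most $t-1$ children, so at most $t$ nodes of $S$ are deleted.

Each tree yields some number $p\ge1$ of paths, and it originally contained at most $pt+1\le p(t+1)$ nodes of $S$. Hence we obtain at least $t$ disjoint paths in total. Joining their ends to $v$ gives a subdivision of $W_t$. □

*Proof of Theorem 1.* Part (a) follows from Theorems 2 and 3. For (b), note that $\mathcal C$ is closed under subgraphs. We have three implications.

1. If the degree is unbounded, $\mathcal C$ contains all stars.
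2. If the treewidth is unbounded, $\mathcal C$ contains a subdivision of every planar graph of degree at most three. Indeed, the graphs excluding a fixed planar minor have bounded treewidth (Robertson and Seymour 1986), and a minor of degree at most three is also a topological minor.
3. If the cycle degree is unbounded, then by Lemma 4 the class $\mathcal C$ contains a subdivision of $K_{2,t}$ for every $t$, or a subdivision of $W_t$ for every $t$.

Whenever the cell lists the degree, case 1 is settled by Theorem 5(a) or (d). Suppose $\mathcal C$ is closed under topological minors. Then case 2 is settled in every cell by Theorem 4(a). Case 3 is settled, in the one cell where it matters, by Theorem 5(b) or (c), since $K_{2,t+1}$ is a subdivision of $\Theta_t$.

Now let $\mathcal C$ be defined by forbidden subgraphs with at most $r$ nodes, where $r\ge2$. We need two observations.

First, an edge $i\to j$ of an unweighted game can be replaced by $i\to i'\to j$, where $i'$ is new and $C(i')=C(i)$. The unique best response of $i'$ is to copy $i$, so the answers to all queries on the old nodes are preserved.

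Second, take $H\in\mathcal C$ and a path in $H$, possibly with equal ends, whose inner nodes have degree two. Shorten the path, keeping at least $r+1$ inner nodes. The resulting graph $H'$ is still in $\mathcal C$. This is because a subgraph of $H'$ on at most $r$ nodes misses some inner node $x$ of the path, and $H'-x$ is isomorphic to a subgraph of $H$.

In case 2, take a game from Theorem 4(a) and subdivide every edge $r+1$ times. Its underlying graph is planar of degree at most three, so some further subdivision of it is in $\mathcal C$. By shortening, the graph itself is in $\mathcal C$.

In case 3, shorten the $t$ paths between the two hubs, or the $t$ cycles through the single hub, to length at most $r+2$. By the pigeonhole principle and closure under subgraphs, there is a constant $\lambda$ for which one of the following holds.

- For all $t$, the class contains the union of $t$ internally disjoint paths of length $\lambda\ge2$ between two hubs.
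- For all $t$, the class contains the union of $t$ cycles of length $\lambda\ge3$ meeting only in one hub.

Accordingly, take a game from Theorem 5(c) or (b). Subdivide edges until every path between the hubs, or every triangle, has length $\lambda$. Each pendant edge at a hub fits into one additional path or cycle, so the underlying graph is in $\mathcal C$.

All these reductions take polynomial time, preserve acyclicity, and add no bonuses to those of Theorems 4 and 5. □

Using Theorem 4(b) in case 2 gives a criterion for two colours as well.

**Corollary 2.** *For unweighted games with two colours and arbitrary queries, ∃NE on an admissible class is solvable in polynomial time if the class has bounded treewidth, and is NP-hard otherwise.*

## 7 Colour Complete Graphs

Let $V_c=\{i\mid c\in C(i)\}$. The graph $G$ is **colour complete** if, for each colour $c$, every connected component of $G[V_c]$ is a complete directed graph.

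**Theorem 6.** *Consider unweighted games.*

*(a) With arbitrary bonuses and queries, ∃NE and ∀NE are solvable in polynomial time on colour complete graphs with $m\le3$, and on complete graphs with any fixed $m$.*

*(b) They are NP-complete and coNP-complete, respectively, on colour complete graphs with $m=4$, and on complete graphs with $m$ part of the input. This holds for singleton queries, no bonuses, and at most two colours per player.*

Theorem 7 of Simon and Wojtczak (2017) states a bound of $\mathcal O(nm\cdot m!)$ for all unweighted colour complete graphs without bonuses. By (b), this cannot hold unless P = NP. Their proof takes a player's payoff to be the number of all other players of the same colour, and concludes that every NE is induced by one ranking of the colours. This is valid when each $G[V_c]$ is connected. It fails for two disjoint two-node cliques with colour sets $\{a,b\}$, one playing $a$ and the other $b$.

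We therefore keep the components apart. A **pool** is a pair $(c,K)$, where $K$ is a component of $G[V_c]$. Choosing a colour amounts to choosing one of the pools available to the player. Let $\ell(P)$ be the number of players choosing the pool $P$, and let $\beta(i,P)$ be the bonus of $i$ for its colour. A player $i$ in $P$ earns $\ell(P)-1+\beta(i,P)$. As all values are integers, $i$ plays a best response iff
$$\ell(P)+\beta(i,P)>\ell(P')+\beta(i,P')\quad\text{for every other pool $P'$ available to $i$.}\tag{1}$$
In the **pool graph**, two pools are adjacent if some player has both available.

*Proof of Theorem 6(a).* A pool $(c,K)$ has no neighbour of colour $c$. It has at most one neighbour of each other colour $d$, because the nodes of $K\cap V_d$ are pairwise adjacent and so lie in one component of $G[V_d]$. For $m\le3$ the pool graph is therefore a disjoint union of paths and cycles. If $G$ is complete, the pool graph has at most $m$ nodes. In both cases its degree and treewidth are bounded.

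Give each pool $P$ a variable $\ell(P)\in\{0,\dots,n\}$ and impose two conditions at $P$.

- Each player $i$ to whom $P$ is available has a unique available pool maximising $\ell(\cdot)+\beta(i,\cdot)$, and its colour is $q(i)$ if $i\in Q$.
- Exactly $\ell(P)$ of these players have $P$ as their maximiser.

These conditions involve only the closed neighbourhood of $P$. By (1), their solutions correspond to the NEs that agree with $q$. Apply Lemma 2 and Lemma 1(a). □

For hardness we simulate a circuit by pools. Their influence decreases geometrically along the circuit, as in reductions for local search (Schäffer and Yannakakis 1991). Logarithmic depth keeps the number of players polynomial.

*Proof of Theorem 6(b).* Given a 3-CNF formula $\phi$, build a circuit of depth $\mathcal O(\log|\phi|)$ from NOR gates with one or two arguments. We require that each gate or input meets at most three wires, of which at most two are outgoing. Balanced trees for copying variables and for conjunctions and disjunctions achieve this. Append a unary gate $z$ to the gate computing $\phi$.

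Call the vertices constructed so far *original*. Insert six unary gates into every wire. This changes no value at an original vertex, and the gate $o$ immediately before $z$ computes $\phi$. For each gate or input $g$, let $A_g=8^{h(g)}$, where $h(g)$ is the length of a longest directed path starting at $g$. Put $N=3\max_g A_g$, which is polynomial in $|\phi|$. Finally, give each input $x$ a new *partner* $\hat x$ and a wire $\hat x\to x$. Every gate or input $g$ now has $k_g\in\{1,2\}$ incoming wires.

*Players.* The gates, inputs and partners will be the pools.

- For each wire entering $g$, create $2A_g$ players whose available pools are the two ends of that wire.
- For each gate or input $g$, create $N-(2k_g-1)A_g$ players who can choose only $g$.
- For each partner $\hat x$, create $N-A_x$ players who can choose only $\hat x$.

*Colours and edges.* To obtain a complete graph, give every pool its own colour and join all players.

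To use four colours instead, give each original vertex the colour 4. Give its at most three neighbours, including any partner, distinct colours from $\{1,2,3\}$. If a subdivided wire has received the colours $a$ and $b$ next to its ends, colour it as
$$4,\ a,\ c,\ 4,\ d,\ c,\ b,\ 4,$$
where $c\in\{1,2,3\}\setminus\{a,b\}$ and $d\in\{1,2,3\}\setminus\{b,c\}$. Now the pools in each closed neighbourhood have distinct colours. Let each player's colours be those of its pools, and join two players in both directions iff they have an available pool in common.

Suppose two adjacent players both have the colour $e$ available. Their pools of colour $e$ lie in the closed neighbourhood of a common pool, so they coincide. Hence the components of $G[V_e]$ are exactly the sets of players to whom a given pool of colour $e$ is available. These sets are cliques. Thus $G$ is colour complete and has the intended pools.

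*Equilibria.* Call a joint strategy **uniform** if, on each wire, all players choose the same end. By (1) every NE is uniform, since otherwise each end of some wire would have a larger load than the other.

In a uniform joint strategy, call a gate or input $g$ **high** if the players on all its incoming wires choose $g$, and **low** otherwise. The outgoing wires of $g$ carry at most $2\cdot 2A_g/8=A_g/2$ players in total. Therefore $|\ell(g)-N|\le3A_g$, and
$$\ell(g)\ge N+A_g\ \text{ if $g$ is high},\qquad \ell(g)\le N-A_g/2\ \text{ if $g$ is low}.$$

Consider a wire $g\to g'$ where $g$ is not a partner. We have $|\ell(g')-N|\le3A_g/8<A_g/2$. So $\ell(g)>\ell(g')$ if $g$ is high, and $\ell(g)<\ell(g')$ if $g$ is low. By (1), the players on this wire play best responses iff
$$\text{they choose $g$ when $g$ is high, and $g'$ when $g$ is low.}\tag{2}$$

On a wire $\hat x\to x$, both uniform choices are stable. If its players choose $x$, then $\ell(x)\ge N+A_x>N-A_x=\ell(\hat x)$. If they choose $\hat x$, then $\ell(\hat x)=N+A_x>\ell(x)$.

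The NEs are thus exactly the uniform joint strategies satisfying (2). In each of them a gate is high iff all its arguments are low, so the high gates are the true gates of the circuit. Conversely, any truth assignment determines such a joint strategy: set the partner wires to encode it, and apply (2) in topological order.

Let $i$ be a player on the wire $o\to z$. Some NE has $i$ choosing $o$ iff $\phi$ is satisfiable, and every NE has $i$ choosing $z$ iff $\phi$ is unsatisfiable. □

## 8 Conclusions

Assuming P ≠ NP, we determined which admissible graph classes make ∃NE and ∀NE tractable with three or more colours. Treewidth alone decides when the number of colours is fixed and the weights are small. Binary weights, or unary weights with arbitrarily many colours, also require bounded degree. For unweighted games with arbitrarily many colours, a node may have any number of bridges, and only its other edges must be bounded in number. On unweighted colour complete graphs the boundary lies between three and four colours.

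The exponents of our algorithms depend on the parameters, and we have not tried to optimise them. We also leave open the classification of ∃NE for two colours and binary weights, and of ∀NE when no bonus at all is allowed. Finally, a dichotomy for classes closed only under induced subgraphs would bring dense graphs into the same framework.

## Appendix: Remaining Proofs

*Proof of Lemma 2.* We follow Daskalakis and Papadimitriou (2006). Compute a tree decomposition of width at most $k$ (Bodlaender 1996), and add to each bag all neighbours of its nodes. The bags now containing $v$ form the union of the old subtrees of $v$ and of its neighbours. Each of these meets the old subtree of $v$, so the union is connected. We obtain a tree decomposition with bags of size at most $(k+1)(\Delta+1)$, in which every closed neighbourhood lies in some bag.

Assign each constraint to such a bag. From the leaves upwards, keep the assignments to a bag that satisfy its constraints and agree with some kept assignment of each child bag. The instance is satisfiable iff an assignment is kept at the root. □

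*Proof of Theorem 3.* By Lemma 1(a) it suffices to treat ∃NE. For (a), apply Lemma 2 to $U$ with the constraints that each node is content.

For (b), take a nice tree decomposition of width $k$, that is, one built from introduce, forget and join steps, with empty root and leaf bags. For a bag $B$, let $F$ be the set of nodes forgotten below it. All neighbours of $F$ lie in $B\cup F$. Each colouring $s$ of $B\cup F$ that makes all of $F$ content determines a *record* $(s|_B,\sigma)$, where
$$\sigma(v,c)=\sum_{u\in F,\ u\to v,\ s(u)=c}w_{u\to v}\qquad(v\in B,\ c\in M).$$
If $W$ is the total edge weight, a bag has at most $\big(m(W+1)^m\big)^{k+1}$ records, which is polynomially many. A leaf has only the empty record. The other sets of records are computed as follows.

- *Introducing $v$.* Try each colour in $C(v)$ and set $\sigma(v,\cdot)=0$. This is correct because $v$ has no neighbour in $F$.
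- *Forgetting $v$.* The payoff of $v$ for every colour is determined by $\sigma(v,\cdot)$, its bonuses and the colours in the bag. Discard the record unless $v$ is content. Otherwise add $w_{v\to u}$ to $\sigma(u,s(v))$ for each successor $u$ in the bag, and remove the entries of $v$.
- *Joining.* Combine records with equal colourings by adding their functions $\sigma$. This is correct because the two sets of forgotten nodes are disjoint and nonadjacent.

Some NE agrees with the query iff the root has a record. □
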